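# A Multiplicative Theory of Relatively Smart Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk bound that depends on the data distribution is most useful when it can be certified from unlabeled data. Dughmi and Pour showed that a single learner can compete with every bound certified from $m$ examples, up to a constant factor and an additive error $\eta$, using $O(m^2/\eta)$ examples. They asked whether this remains possible with $\eta=0$. We show that it does. In realizable binary classification, every consistent proper learner given $O(m^2)$ examples comes within a constant factor of every certified bound, however small the bound is. We obtain the result from four sufficient conditions, each verified separately. The same conditions apply to a pipeline that learns a cluster representation from unlabeled data and needs labels on only $O(m\log m)$ of the examples. We also prove that $\Omega(m^2)$ examples are necessary for every learner.

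## 1 Introduction

A learner designed for a particular marginal distribution can greatly outperform a general-purpose learner. To rely on this advantage, one must be able to check that the data have the structure the learner expects. McNamara, Ong and Williamson [MOW16] made such a check the first stage of a pipeline. A property test is run on an unlabeled sample, and a chain of separately verified conditions turns its outcome into a risk bound.

This raises a question they did not consider: can one learner match all the risk bounds that such tests could ever certify? Dughmi and Pour [DP26a] call such a learner *relatively smart*. Their positive results allow an additive error $\eta$, and the sample size diverges as $\eta\to0$. They leave open whether relatively smart learning is possible with $\eta=0$.

Our main contribution is a positive answer, with the optimal order of sample size. We present it in the modular format of [MOW16] and show that any sound certificate forces a structure that is visible in an unlabeled sample. One fixed property test can then find that structure and pass it to a simple supervised learner.

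Section 3 states the conditions and Section 4 applies them. All proofs are in the Supplement.

### 1.1 This requires more than the birthday bound

Earlier proofs replace the marginal by the empirical distribution of $M$ points. A certifier that sees $m$ points detects the replacement only through repeated draws, which have probability about $m^2/M$. This cost does not shrink when the certified risk does.

We instead add to the marginal only those sample points on which a hypothesis misbehaves. These points may depend arbitrarily on the whole sample. We show that they can nevertheless be hidden from the certifier at a cost proportional to their total mass.

## 2 Related work

Benedek and Itai [BI91] studied learning with a known marginal. Darnstädt, Simon and Szörényi [DSS13] showed that a supervised learner cannot in general compete with learners that have this knowledge. Testable learning [RV23, GKK23] requires distributional assumptions to be checked from data.

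### 2.1 Relationship to relatively smart learning

Suppose risk $\epsilon$ can be certified from $m$ examples. The closest results are the following.

- The one-inclusion graph learner has risk at most $e\epsilon+\eta$ with $em^2/\eta$ examples [DP26a].
- Every consistent proper learner has risk at most $128\epsilon+\eta$ with $\lceil256(m+1)^2/\eta\rceil$ examples [DP26b].
- With additive error allowed, $m$ labels and $O_\eta(m^2)$ unlabeled examples suffice [DP26b].
- No supervised learner succeeds with $O_\eta(m^{2-\beta})$ examples for a fixed $\beta>0$ [DP26a].

To give risk $O(\epsilon)$, the first two bounds need order $m^2/\epsilon$ examples, which is not bounded by any function of $m$. We remove the factor $1/\epsilon$, at the price of larger absolute constants, and raise the lower bound to $\Omega(m^2)$.

### 2.2 Relationship to existing proof techniques

Our hiding argument combines two known devices. One is the second moment calculation for a planted set with a spread distribution [MNSZ22]. The other is conditioning an exchangeable sequence to make it nearly independent [RT12, BGK23].

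The minimax step resembles Nisan's proof of the hard-core lemma [Imp95]. Counting a learner's possible outputs is standard and appears in [BI91, DP26b]. Learning with a locally small net follows [BLL09]. Our lower bound implements the sparse-exception idea of [DP26a] with graphs of polynomials.

## 3 When a learner matches every certified risk bound

### 3.1 Problem statement

Let $X$ be a countable input space and $H\subseteq\{0,1\}^X$ any nonempty hypothesis class. For a measure $Q$, write $Q(\ell)=\sum_xQ(x)\ell(x)$ and $d_Q(g,h)=Q(g\ne h)$.

A *reference learner* maps $m$ labeled examples to a classifier. It may be randomized and improper. Write $\mathrm{Ref}(T,h)$ for its output on $T\in X^m$ labeled by $h$. A *certifier* is a function $\mathrm{cert}:X^m\to[0,1]$, and we set $\Phi(Q)=\mathbb E_{T\sim Q^m}\mathrm{cert}(T)$. Following [DP26a], the pair is *sound* if

$$\mathbb E_{T\sim Q^m}\,d_Q(\mathrm{Ref}(T,h),h)\le\Phi(Q)\quad\text{for all marginals }Q\text{ and all }h\in H.$$

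A number $\epsilon$ is *certifiable* for $(P,m)$ if some sound pair has $\Phi(P)\le\epsilon$. The pair may be designed with full knowledge of $P$.

Fix a marginal $P$, a certifiable $\epsilon$ and a target $h^*\in H$. The risk of $h$ is $R(h)=d_P(h,h^*)$. Let $S=(x_1,\dots,x_M)\sim P^M$, let $P_S$ be its empirical distribution, and put $d_S=d_{P_S}$. We seek a learner, given neither $P$ nor $\epsilon$ nor the reference pair, whose output satisfies $\mathbb E R(\hat h)\le\alpha\epsilon$. Here $\alpha$ must be constant and $M$ must depend only on $m$.

### 3.2 Set of sufficient conditions

Call a random variable $Z\ge0$ *$(a,b)$-small* if $Z\le U+Y$ for nonnegative $U,Y$ satisfying

$$\mathbb EU\le a\epsilon,\qquad \mathbb E\,e^{mY/b}\le2.$$

Multiplying $Z$ by a positive constant multiplies both parameters by that constant. By convexity of the exponential, the parameters add when variables are added.

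| Condition | Description | Formal statement | Verification |
|---|---|---|---|
| A | The sample preserves distances | For one $(a,b)$-small $\sigma$, both $d_P\le2d_S+\sigma$ and $d_S\le2d_P+\sigma$ on $H\times H$ | Lemma 5 |
| B | Distances have a gap | Every $\rho=d_P(h,h')$ with $h,h'\in H$ satisfies $\rho(1-\rho)^m\le4\epsilon$ | Lemma 6 |
| C | Distant hypotheses are eliminated | If $\epsilon\le2^{-20m}$, then with probability at least $1-\epsilon$, every $h\in H$ agreeing with $h^*$ on $x_1,\dots,x_{32m}$ has $R(h)\le\frac12$ | Lemma 7 |
| D | The learner fits the sample | $\hat h\in H$ agrees with $h^*$ on $x_1,\dots,x_{32m}$, and $d_S(\hat h,h^*)$ is $(a,b)$-small | Analysis of the learner |

*Table 1: Sufficient conditions for matching a certified bound.*

**Theorem 1.** *If conditions A, B, C and D hold with $b\le1/180$, then $\mathbb ER(\hat h)\le(6a+10)\epsilon$.*

Conditions A, B and C follow from certifiability alone. Only D needs to be checked for each new learner.

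## 4 Applications of Theorem 1: consistent learners and cluster representation

### 4.1 Certified risk can be matched without additive error

The first application answers the question of [DP26a].

**Theorem 2.** *Let $\epsilon$ be certifiable for $(P,m)$ and let $M\ge2\cdot10^4m^2$. Every learner that returns a hypothesis $\hat h\in H$ consistent with $M$ labeled examples satisfies*

$$\mathbb ER(\hat h)\le4\cdot10^5\,\epsilon.$$

The second shows that most of the examples need no label.

**Theorem 3.** *There are absolute constants $K,\alpha$ with the following property. Let $\epsilon$ be certifiable for $(P,m)$, let $M\ge Km^2$, and let $Km\ln(m+1)\le L\le M$. Given $S$ and the labels of its first $L$ points, the pipeline of Section 4.3 satisfies $\mathbb ER(\hat h)\le\alpha\epsilon$.*

In both theorems the total number of examples has the optimal order.

**Theorem 4.** *There is a class $H$ on a countable domain such that the following holds for every $\alpha\ge1$ and all sufficiently large $m$. For every learner using at most $m^2/(2000\alpha^2)$ examples, there are $P$ and $h^*$ on which its expected risk is at least $1/3$, while $0.3/\alpha$ is certifiable for $(P,m)$.*

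### 4.2 Conditions A, B, C

The main step is a comparison of distances that holds uniformly over $H$, with no assumption on its VC dimension.

**Lemma 5.** *If $M\ge200m^2$, condition A holds with $a=64000$ and $b=90m^2/M$.*

This leaves a fluctuation of order $m/M$, which may exceed $\epsilon$. The next two conditions prevent it from affecting the risk.

**Lemma 6.** *Condition B holds.*

**Lemma 7.** *If $M\ge32m$, condition C holds.*

### 4.3 Condition D

A consistent proper learner has $d_S(\hat h,h^*)=0$, so D is immediate. To save labels we use the following pipeline. All choices in its first two stages depend on $S$ only through $P_S$.

1. **Property test.** For $r=1/M,2/M,4/M,\dots$, choose a maximal set $N_r\subseteq H$ with pairwise $d_S$-distances greater than $r$. Stop at the first $r$ for which
$$|\{g\in N_r:d_S(g,h)\le s\}|\le2(m+1)^{12sm}\quad\text{for all }h\in H,\ s\ge r.$$
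This holds once $r\ge1$, so the search terminates.
2. **Feature learner.** Use the members of $N_r$ as binary features. Cluster $H$ by assigning each $h$ a center $c(h)\in N_r$ with $d_S(h,c(h))\le r$.
3. **Hypothesis learner.** Among the $h\in H$ consistent with the $L$ labels, return one whose center disagrees with the fewest labels.

**Lemma 8.** *If $M\ge200m^2$ and $384m\ln(m+1)\le L\le M$, the pipeline satisfies D with $a=1.2\cdot10^6$ and $b=1700m^2/M+144m/L$.*

Theorem 2 follows from Theorem 1 and Lemmas 5–7. Theorem 3 follows by adding Lemma 8 and choosing $K$ large enough that $b\le1/180$.

## 5 Conclusion

In distribution-free realizable binary classification, relatively smart learning needs no additive error, and its sample cost is $\Theta(m^2)$. A sound certificate forces a quadratic-size unlabeled sample to preserve the geometry of the hypothesis class down to the certified scale. Both of our learners use this fact without knowing the certificate.

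We have not optimized the constants, and we make no claim that the pipeline is computationally efficient. Whether the logarithm in its label count can be removed remains open.

# Supplementary material

In Sections S2–S4 we replace the reference learner by the pointwise majority vote over its internal randomness. It is then deterministic, and its risk at most doubles. Define

$$\ell_{Q,h}(x)=\Pr_{T\sim Q^m}\big[\mathrm{Ref}(T,h)(x)\ne h(x)\big].$$

Soundness gives

$$Q(\ell_{Q,h})\le2\Phi(Q)\quad\text{for all }Q\text{ and all }h\in H.\tag{1}$$

## S1 Proof of Theorem 1

By A and D, the risk $\rho=R(\hat h)$ is $(3a,1/60)$-small. Write $\rho\le U+Y$ accordingly. Then

$$\rho\le2U+\rho\,\mathbf 1\big[\rho\le\min(2Y,\tfrac12)\big]+\mathbf 1\big[\tfrac12<\rho\le2Y\big].$$

The first term has expectation at most $6a\epsilon$.

For $\rho\le\frac12$ we have $(1-\rho)^{-1}\le e^{2\rho}$. By B, the second term is therefore at most $4\epsilon e^{4mY}$, which has expectation at most $8\epsilon$.

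If $\epsilon>2^{-20m}$, the third term has expectation at most $\Pr[Y>\frac14]\le2e^{-15m}\le2\epsilon$. Otherwise C and D bound its expectation by $\epsilon$. ∎

## S2 Technical lemma on hiding selected points

Set $\theta=1/200$ and assume $M\ge m^2/\theta$. Call a marginal $Q$ *admissible* for $S$ if $Q\le2(P+P_S)$ pointwise. For $h\in H$ and $w\in[0,\theta]^M$, define

$$F_S(h,w,Q)=\frac1M\sum_{i=1}^Mw_i\Big(\ell_{Q,h}(x_i)-\frac14\Big)+P(\ell_{Q,h}).$$

**Lemma 9.** *Let $h\in H$ and $w\in[0,\theta]^M$ be arbitrary functions of $S$. There is a random marginal $Q$, always admissible for $S$, such that $\mathbb E F_S(h,w,Q)\le16\epsilon$.*

**Proof.** Put $\tau=\mathbb E\frac1M\sum_iw_i$. Take an independent uniform permutation $\pi$ and let $z_j=x_{\pi(j)}$. Given $S$ and $\pi$, include each $j$ in a set $J$ independently with probability $w_{\pi(j)}$. Set $y_j=z_j$ for $j\in J$, and let the other $y_j$ be fresh independent draws from $P$. The sequence $y$ is exchangeable, $z\sim P^M$, and $\mathbb E|J|=\tau M$.

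*Step 1: the sequence has small relative entropy.* The density of $y$ with respect to $P^M$ is

$$\Lambda(u)=\sum_{I\subseteq[M]}\Pr[J=I\mid z_I=u_I].$$

Let $(z',J')$ be an independent copy of $(z,J)$. Hold $(z,J)$ fixed, average over the fresh draws, and group the sets $I$ by $I_0=I\cap J$:

$$
\begin{aligned}
\mathbb E[\Lambda(y)\mid z,J]
&=\sum_I\Pr[J'=I\mid z'_{I\cap J}=z_{I\cap J}]\\
&\le\sum_{I_0\subseteq J}\Pr[I_0\subseteq J'\mid z'_{I_0}=z_{I_0}]
\le(1+\theta)^{|J|}.
\end{aligned}
$$

The last inequality holds because every weight is at most $\theta$. By Jensen's inequality,

$$\mathrm{KL}(\mathrm{law}(y)\,\|\,P^M)=\mathbb E\ln\Lambda(y)\le\theta\tau M.\tag{2}$$

*Step 2: conditioning makes a block nearly independent.* Let $\Pi_j$ be the conditional law of $y_{j+1}$ given $y_{\le j}$, and put $a_j=\mathbb E\,\mathrm{KL}(\Pi_j\|P)$.

Exchangeability gives $\Pi_j=\mathbb E[\Pi_{j+1}\mid y_{\le j}]$, so $a_j$ is nondecreasing by convexity. The chain rule and (2) give $\sum_{j<M}a_j\le\theta\tau M$. Since $m^2\le M/2$, it follows that $a_{m^2}\le2\theta\tau$.

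We may therefore fix $t\in\{0,m,\dots,m^2-m\}$ with $a_{t+m}-a_t\le2\theta\tau/m$. Let $\Xi$ be the conditional law of $(y_{t+1},\dots,y_{t+m})$ given $y_{\le t}$. Each of its marginals is $\Pi_t$, so

$$\mathbb E\,\mathrm{KL}(\Xi\,\|\,\Pi_t^m)=\sum_{i=0}^{m-1}(a_{t+i}-a_t)\le2\theta\tau.\tag{3}$$

*Step 3: correct the conditional marginal.* Let $\Gamma=\{x:\Pi_t(x)>2P(x)\}$. The function $p\ln p-p+1$ is nonnegative, and it is at least $p/6$ for $p\ge2$. Hence

$$\mathbb E\,\Pi_t(\Gamma)\le6a_t\le12\theta\tau.\tag{4}$$

Define a Markov kernel $\mathcal K$, depending only on $y_{\le t}$, as follows. It keeps its input $x$ with probability $\frac14\mathbf 1[x\notin\Gamma]$. Otherwise it outputs a draw from

$$\nu=\frac{P-\frac14\Pi_t\mathbf 1_{\Gamma^c}}{1-\frac14\Pi_t(\Gamma^c)}.$$

Then $P/2\le\nu\le4P/3$ and $\Pi_t\mathcal K=P$. Now set

$$Q_0=\frac1{M-t}\sum_{j>t}\Big(w_{\pi(j)}\delta_{z_j}+(1-w_{\pi(j)})P\Big),\qquad Q=Q_0\mathcal K.$$

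The measure $Q_0$ is the conditional law of $y_{t+1}$ given $\mathcal G=(S,\pi(1),\dots,\pi(t),y_{\le t})$. In particular, $\mathbb EQ_0(\Gamma)=\mathbb E\Pi_t(\Gamma)$. Since $Q_0\le P+P_S$, the bounds on $\nu$ give

$$\tfrac14\big(Q_0\mathbf 1_{\Gamma^c}+P\big)\le Q\le2(P+P_S).\tag{5}$$

Thus $Q$ is admissible.

*Step 4: bound the certificate.* Condition on $\mathcal G$. Let $n=M-t$, and let $\bar w$ be the average weight of the $n$ remaining indices. A sample from $Q_0^m$ is generated like the block $(y_{t+1},\dots,y_{t+m})$, except that indices are drawn with replacement.

Couple the two experiments by drawing independent uniform indices $I_1,\dots,I_m$. Put $I'_i=I_i$ unless $I_i\in\{I'_1,\dots,I'_{i-1}\}$, in which case redraw $I'_i$ uniformly from the unused indices. Use the same fresh point in both experiments, and the same retention coin whenever $I_i=I'_i$.

The $i$th outputs differ only if a redraw occurs and one of the experiments retains its sample point. For each experiment, this joint event has probability $(i-1)\bar w/n$. The total variation distance is therefore at most $m^2\bar w/n$. Its expectation is at most $2\theta\tau$, because $\mathbb E\bar w=\tau$.

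Let $T'$ be obtained by applying $\mathcal K$ independently to each point of the block. Data processing and (3) bound the expected conditional relative entropy of $T'$ from $P^m$ by $2\theta\tau$. Apply the inequality $\mu(f)\le\mathrm{KL}(\mu\|\lambda)+\ln\lambda(e^f)$, together with $e^u\le1+2u$ on $[0,1]$, to obtain

$$\mathbb E\Phi(Q)\le\mathbb E\,\mathrm{cert}(T')+2\theta\tau\le2\epsilon+4\theta\tau.\tag{6}$$

*Step 5: apply soundness.* Write $\ell=\ell_{Q,h}$. Inequality (1) holds for every realization of $(Q,h)$. With (5), it gives $Q_0(\ell)+P(\ell)\le8\Phi(Q)+Q_0(\Gamma)$. Consequently

$$\frac1M\sum_iw_i\ell(x_i)+P(\ell)\le8\Phi(Q)+Q_0(\Gamma)+\frac1M\sum_{j\le t}w_{\pi(j)}.$$

By (4), (6) and $t/M\le\theta$, the right side has expectation at most $16\epsilon+45\theta\tau\le16\epsilon+\tau/4$. Subtracting $\tau/4$ proves the lemma. ∎

## S3 Proofs for conditions A, B, C

### S3.1 Proof of Lemma 5

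We approximate each hypothesis by outputs of the reference learner, and then compare distances between those outputs.

*Approximation.* Define

$$W(S)=\sup_{h\in H}\ \sup_{w\in[0,\theta]^M}\ \inf_{Q\text{ admissible}}F_S(h,w,Q).$$

Taking $w=0$ shows that $W\ge0$. Applying Lemma 9 to pairs $(h,w)$ that come arbitrarily close to the supremum gives $\mathbb EW\le16\epsilon$.

Fix $S$, $h$ and any $W'>W$. The function $F_S$ is affine in $w$, and affine in the bounded vector $(\ell_{Q,h}(x_1),\dots,\ell_{Q,h}(x_M),P(\ell_{Q,h}))$. Apply the finite-dimensional minimax theorem to the closed convex hull of these vectors. It yields a finite mixture of admissible marginals whose average value of $F_S$ is at most $W'$ for every $w$.

Let $G_h$ be the random classifier obtained by drawing $Q$ from this mixture, drawing $T\sim Q^m$, and returning $\mathrm{Ref}(T,h)$. Put $\ell_h(x)=\Pr[G_h(x)\ne h(x)]$. Choosing $w_i=\theta\mathbf 1[\ell_h(x_i)>\frac12]$ gives

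$$\tfrac1{800}P_S\big(\ell_h>\tfrac12\big)+P(\ell_h)\le W'.\tag{7}$$

*Distances between outputs.* For fixed $S$, let $V(S)$ be the least nonnegative number such that

$$\mathbb E\,d_S(G,G')\le2\,\mathbb E\,d_P(G,G')+V,\qquad
\mathbb E\,d_P(G,G')\le2\,\mathbb E\,d_S(G,G')+V\tag{8}$$

whenever $G,G'$ are independent outputs of the reference learner, each trained on some admissible marginal with some target in $H$. By linearity, (8) also holds for mixtures. We claim that

$$\mathbb E\,e^{MV/2}\le e^{6m}.\tag{9}$$

Put $\bar P=(P+P_S)/2$, so that $Q^m\le4^m\bar P^m$ for admissible $Q$. For two training samples $T,T'$ and any of their $4^m$ pairs of labelings, let $\Delta$ be the set on which the two outputs disagree. Jensen's inequality gives

$$e^{MV/2}\le1+16^m\,\mathbb E_{T,T'\sim\bar P^m}\sum_{\text{labelings}}
\Big(e^{MP_S(\Delta)/2-MP(\Delta)}+e^{MP(\Delta)/2-MP_S(\Delta)}\Big).$$

Generate $T,T'$ using coins, indices and fresh points that are independent of $S$. Condition on these and on the at most $2m$ indexed points of $S$. For each pair of labelings, $\Delta$ is now fixed and the other points of $S$ are independent draws from $P$. With $p=P(\Delta)$, the two exponentials have conditional expectations at most

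$$e^me^{(\sqrt e-2)Mp}\le e^m
\qquad\text{and}\qquad
e^{Mp/2-(1-1/e)(M-2m)p}\le1.$$

Hence $\mathbb Ee^{MV/2}\le1+64^m(e^m+1)\le e^{6m}$, which proves (9). Another application of Jensen's inequality gives $\mathbb Ee^{MV/(18m)}\le e^{2/3}<2$. Thus $V$ is $(0,18m^2/M)$-small.

*Combining the bounds.* Two independent copies of $G_h$ disagree at $x$ with probability $2\ell_h(x)(1-\ell_h(x))$. This is at most $2\ell_h(x)$ everywhere, and at least $\ell_h(x)$ wherever $\ell_h(x)\le\frac12$. By (7) and (8),

$$P_S(\ell_h)\le P_S(\ell_h>\tfrac12)+4P(\ell_h)+V\le800W'+V.$$

So $G_h$ has expected distance from $h$ at most $W'$ under $P$, and at most $800W'+V$ under $P_S$. For any $h,h'$, take $G_h,G_{h'}$ independent. The triangle inequality and (8) give

$$
\begin{aligned}
d_S(h,h')&\le2d_P(h,h')+1604W'+3V,\\
d_P(h,h')&\le2d_S(h,h')+3202W'+5V.
\end{aligned}
$$

Let $W'\downarrow W$. Both inequalities of condition A hold with $\sigma=4000W+5V$, which is $(64000,90m^2/M)$-small. ∎

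### S3.2 Proof of Lemma 6

With probability $(1-\rho)^m$, the hypotheses $h,h'$ label $T\sim P^m$ identically. The common output then has distances to $h$ and $h'$ summing to at least $\rho$. By (1), the two expected errors sum to at most $4\epsilon$. ∎

### S3.3 Proof of Lemma 7

Assume $\epsilon\le2^{-20m}$. Put $n=16m$ and $\beta=(8\epsilon)^{1/m}$, so that $4\epsilon\le\beta\le\frac12$. Let $S'\sim P^n$, and let $E$ be the event that some $h\in H$ with $R(h)>\frac12$ agrees with $h^*$ on $S'$. It suffices to prove $\Pr[E]\le\sqrt\epsilon$, since failure on $32m$ points requires $E$ on two independent halves.

Let $T\sim P^m$ be independent of $S'$. Call $(T,S')$ *bad* if some labeling of $T$ produces an output $G$ with $P(G=h^*)\le2\beta$ and $P_{S'}(G=h^*)\ge\frac12$. A union bound gives

$$\Pr[\text{bad}]\le2^m2^n(2\beta)^{n/2}=2^{25m}(8\epsilon)^8.$$

Fix $S'$ for which $E$ holds, with witness $h$, and for which $\Pr_T[\text{bad}]\le\frac14$. Lemma 6 gives $P(h=h^*)\le\beta$. By (1) and Markov's inequality, $G=\mathrm{Ref}(T,h)$ satisfies $d_P(G,h)\le4\epsilon$ with probability at least $\frac12$, and then $P(G=h^*)\le2\beta$. Thus, with probability at least $\frac14$, it disagrees with $h$ on at least half of $S'$.

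Let $p=1/(2m)$ and $Q=(1-p)P+pP_{S'}$. Since $Q^m\ge\frac12P^m$, we get $Q(\ell_{Q,h})\ge p/16$. By (1), $\Phi(Q)\ge1/(64m)$.

When $m$ points are sampled from $Q$, some index of $S'$ is used twice with probability at most $m^2p^2/(2n)=1/(128m)$. Let $\Psi(S')$ be the contribution to $\Phi(Q)$ from samples with no repeated index. Our fixed $S'$ has $\Psi(S')\ge1/(128m)$. On the other hand $\mathbb E\Psi\le\epsilon$, because such samples have law $P^m$ after averaging over $S'$.

Two applications of Markov's inequality now give

$$\Pr[E]\le128m\epsilon+4\cdot2^{25m}(8\epsilon)^8\le\sqrt\epsilon.\qquad∎$$

## S4 Supplementary material for the cluster representation

**Lemma 10.** *If $n$ members of $H$ have pairwise $d_P$-distances greater than $16\epsilon$ and lie within distance $s$ of some $h$, then $n\le2(m+1)^{4sm}$.*

**Proof.** For each of these members $g$, Markov's inequality shows that each of the following has probability at least $\frac34$ over $T\sim P^m$:

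- $d_P(\mathrm{Ref}(T,g),g)\le8\epsilon$;
- $g$ and $h$ disagree on at most $4sm$ entries of $T$.

Hence some $T$ satisfies both for at least $n/2$ members. These members label $T$ differently from one another, since a common output would place two of them within distance $16\epsilon$. At most $(m+1)^{4sm}$ labelings satisfy the second property. ∎

**Proof of Lemma 8.** The output is proper and is consistent with $L\ge32m$ labels. It remains to bound $d_S(\hat h,h^*)$.

Take $\sigma$ from Lemma 5 and suppose $r\ge\sigma+32\epsilon$. Distinct members of $N_r$ then have $d_P$-distance greater than $16\epsilon$. A $d_S$-ball of radius $s\ge r$ lies inside the $d_P$-ball of radius $3s$. By Lemma 10 the test passes. The selected radius therefore satisfies

$$r\le1/M+2\sigma+64\epsilon.\tag{10}$$

Condition on $P_S$. This fixes $r$ and the centers, and the labeled points form a sample without replacement from the multiset $S$. Binomial Chernoff bounds remain valid for such samples [Hoe63, Theorem 4].

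Fix $s\ge8r$. Since $d_S(c(h^*),h^*)\le s/8$, the center $c(h^*)$ makes at least $sL/4$ labeled errors with probability at most $e^{-sL/24}$.

For $j\ge0$, consider the centers whose $d_S$-distance from $h^*$ lies in $(2^js,2^{j+1}s]$. Each makes fewer than $sL/4$ errors with probability at most $e^{-2^jsL/8}$. The test bounds their number by $2(m+1)^{24\cdot2^jsm}\le2e^{2^jsL/16}$.

The center $c(\hat h)$ makes no more labeled errors than $c(h^*)$. Therefore, when $sL\ge16$,

$$\Pr\big[d_S(c(\hat h),h^*)>s\mid P_S\big]\le e^{-sL/24}+2\sum_{j\ge0}e^{-2^jsL/16}\le5e^{-sL/24}.$$

When $sL<16$, the final bound exceeds one and holds trivially.

Put $Y_1=\max\{0,d_S(c(\hat h),h^*)-8r\}$. Then $\Pr[Y_1>u]\le5e^{-uL/24}$ for $u\ge0$. Integrating gives $\mathbb Ee^{LY_1/144}\le2$, so $Y_1$ is $(0,144m/L)$-small. By (10),

$$d_S(\hat h,h^*)\le9r+Y_1\le9/M+18\sigma+576\epsilon+Y_1.$$

The constant $9/M$ is $(0,18m/M)$-small. Adding the parameters of the four terms proves the lemma. ∎

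## S5 Example: a class that needs quadratically many examples

We prove Theorem 4.

**Construction.** For each $k\ge4$, identify the additive group of $\mathbb F_{2^k}$ with $\{0,1\}^k$, and put $u=(0,\dots,0,1)$. Let $X$ be the disjoint union of the blocks $\mathbb F_{2^k}\times\{0,1\}^{k-1}$. For a polynomial $f$ over $\mathbb F_{2^k}$ of degree less than $k$, define

$$\Sigma_f=\{(v,\text{ first }k-1\text{ bits of }f(v)):v\in\mathbb F_{2^k}\}.$$

Let $h_f$ equal the last bit of $f(v)$ on $\Sigma_f$, and zero elsewhere. Let $H$ consist of all the $h_f$, and let $P_f$ be uniform on $\Sigma_f$.

**Lower bound on risk.** Choose $f$ uniformly, and use the marginal $P_f$ and the target $h_f$. The values of $f$ are $k$-wise independent and uniform. After at most $k-1$ examples, the label of a test point with a new first coordinate is therefore a fair coin. For some $f$, the learner's expected risk is at least $\frac12(1-k2^{-k})\ge\frac13$.

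**A sound certificate.** Fix $f$. Unless $f'-f$ is the constant $0$ or $u$, the sets $\Sigma_f$ and $\Sigma_{f'}$ share at most $2k$ points. Thus every $h\in H$ agrees on $\Sigma_f$ with one of $h_f$, $h_{f+u}$ and $0$, outside an exceptional set of at most $2k$ points.

A sample *passes* if its $m$ points are distinct and lie in $\Sigma_f$. On a passing sample, the reference learner returns whichever of these three classifiers has the least empirical error, and the certifier returns

$$\gamma=\frac3{\sqrt m}+\frac1m+\frac{8\sqrt{2k}}m.$$

On any other sample, the learner guesses by a fair coin and the certifier returns $1$. We show that this pair is sound when $\gamma\le\frac12$.

Fix $Q$ and $h$. Let $q=Q(X\setminus\Sigma_f)$, and let $p$ be the $Q$-mass of the exceptional set. One of the three classifiers has risk at most $p+q$. Each empirical error has expected absolute deviation at most $1/(2\sqrt m)$, so selecting among the three adds at most $3/\sqrt m$ in expectation. Also, $q\Pr[\text{pass}]\le q(1-q)^m\le1/m$.

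Suppose $p>0$, and let $N$ count the draws in the exceptional set. Chebyshev's inequality gives $\Pr[N<pm/2]\le4/(pm)$. Among distributions on $2k$ points, the uniform one maximizes the probability of distinct draws, by Maclaurin's inequality. Given $N=n\ge1$, that probability is therefore at most

$$e^{-n(n-1)/(4k)}\le2\sqrt{2k}/n.$$

It follows that $p\Pr[\text{pass}]\le8\sqrt{2k}/m$.

Passing samples thus contribute at most $\gamma$ to the expected risk. The total expected risk is at most

$$\gamma+\tfrac12\Pr[\text{fail}]\le\gamma+(1-\gamma)\Pr[\text{fail}]=\Phi(Q),$$

which proves soundness.

**Choice of parameters.** Under $P_f$ a sample fails only by repeating a point, so $\Phi(P_f)\le\gamma+m^22^{-k}$. Take $k=\lceil m^2/(2000\alpha^2)\rceil+1$. As $m\to\infty$, this bound tends to $8/(\alpha\sqrt{1000})<0.3/\alpha$. Hence $0.3/\alpha$ is certifiable for every $(P_f,m)$ in this block once $m$ is large. A learner with at most $m^2/(2000\alpha^2)\le k-1$ examples has expected risk at least $1/3$ on one of these marginals. ∎
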